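# Additive Noise Channels with a Minimax Robust MMSE Estimator: A Classification for Positive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**—For jointly Gaussian input and output, the minimum mean squared error (MMSE) estimator is known to remain minimax optimal when the joint distribution is perturbed within a Kullback–Leibler (KL) divergence ball of any radius. This paper asks which additive noise channels on $\mathbb R^K$ share this property. If the worst case error is finite, robustness for every linear functional of the input is equivalent to central symmetry of the posterior. The main result classifies, in every dimension, the independent input-noise pairs with symmetric posteriors, assuming only that both have positive densities with locally integrable logarithms. Up to shifts and a common linear map, they are the products of four types of blocks: identically distributed pairs, Gaussian pairs, logarithms of generalized inverse Gaussian pairs, and certain quadratic transformations of Gaussian vectors. Only the first three types can have a finite worst case error on a KL ball. As a consequence, tight MMSE bounds are obtained around non-Gaussian reference distributions.

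## I. Introduction and Problem Formulation

An estimator that is optimal under a nominal model usually has to be modified once that model is only trusted approximately. The modification depends on the size of the mismatch, which is rarely known.

Jointly Gaussian models are an exception. Levy and Nikoukhah [2] showed that the nominal MMSE estimator is minimax over every KL ball around such a model, and Zorzi [3] obtained the same conclusion for a larger family of divergences. Fauß, Dytso and Poor [1] found that this estimator also attains the best case over the ball, so that both extreme values of the MMSE follow from a scalar equation. They asked whether their approach carries over to other reference distributions, divergences and cost functions.

This paper determines the additive noise channels with positive densities for which the nominal estimator keeps its minimax property. The problem reduces to finding all independent $X$ and $N$ such that the distribution of $X$ given $X+N$ is symmetric about some point. This point may be any function of $X+N$.

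Earlier results on such symmetries fall into three groups. The first prescribes the center. Heyde's theorem [4] forces Gaussianity in the scalar case if the center is linear with a slope other than $1/2$. Croydon and Sasada [5] found that the discrete Korteweg–de Vries (KdV) map, which amounts to one particular nonlinear center, preserves products of generalized inverse Gaussian (GIG) distributions. Letac and Wesołowski [6] proved the corresponding characterization. The second group prescribes the kind of distribution. Barnes, Dytso, Liu and Poor [7] treated scalar Gaussian noise, and Soltan [8] solved the geometric problem that corresponds to uniform distributions on convex bodies. The third group concerns a scalar parameter and an i.i.d. sample, for which Rukhin [9] described the models with symmetric unimodal posteriors. Here, neither the center nor the distributions are prescribed, the dimension is arbitrary, and no smoothness or unimodality is assumed.

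To state the problem, let $P_0$ be a reference distribution of $(X,Y)$, with $X\in\mathbb R^K$ integrable, and let
$$f_0(Y):=E_{P_0}[X|Y],\qquad R:=X-f_0(Y).$$
A *cost function* is an even convex function $\psi:\mathbb R^K\to[0,\infty)$. A *divergence ball* is a set
$$\mathcal P=\{P\ll P_0:\ E_{P_0}[\varphi(dP/dP_0)]\le\varepsilon\},\qquad \varepsilon\ge0,$$
with $\varphi$ convex and $\varphi(1)=0$. The choice $\varphi(t)=t\log t$ gives the KL ball $\mathcal P_\varepsilon(P_0)$. The estimator $f_0$ is *minimax* for $(\psi,\mathcal P)$ if
$$\sup_{P\in\mathcal P}E_P[\psi(X-f_0(Y))]\le\sup_{P\in\mathcal P}E_P[\psi(X-f(Y))]$$
for all measurable $f$. It is called *KL-robust* if it is minimax for $\psi(r)=(\theta\cdot r)^2$ and $\mathcal P_\varepsilon(P_0)$, for all $\theta\in\mathbb R^K$ and $\varepsilon>0$. This notion is of interest when
$$E_{P_0}\big[e^{\delta\|R\|^2}\big]<\infty\quad\text{for some }\delta>0, \tag{1}$$
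which is the condition for the worst case mean squared error (MSE) of $f_0$ on a KL ball to be finite.

The channels of interest are $Y=X+N$, with $X$ and $N$ independent. The pair $(X,N)$ is called *admissible* if it has densities
$$p=e^{-a},\qquad q=e^{-b},\qquad a,b\in L^1_{\rm loc}(\mathbb R^K).$$
This holds, for example, if $p$ and $q$ are positive and continuous. The pair is called *symmetric* if, almost surely, the distribution of $X$ given $Y$ is centrally symmetric about some point $c(Y)$.

Section II states the results and Section III proves them. Sections IV and V contain consequences and examples, and Section VI lists what remains open.

## II. Main Result

In the Gaussian case, $R$ is independent of $Y$, Gaussian, and symmetric. The first theorem shows that only the symmetry matters. It holds for arbitrary channels.

**Theorem 1.** *Let $E_{P_0}\|X\|<\infty$. The following are equivalent.*

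1. *Almost surely, the distribution of $R$ given $Y$ is symmetric about zero.*
2. *$f_0$ is minimax for every cost function and every divergence ball.*

*They imply that $f_0$ is KL-robust. Under (1), the converse holds as well.*

Theorem 1 is elementary. It rests on a standard invariance argument, and the role of symmetric posteriors in making an estimator independent of the cost goes back to Sherman [10]. The difficulty lies in finding the models that satisfy it.

Two pairs are *equivalent* if one is obtained from the other as $(HX+x_0,\,HN+n_0)$, with $H$ invertible. The *product* of pairs $(X_j,N_j)$ is $((X_j)_j,(N_j)_j)$, with all components independent. Consider the following types of pairs.

- **Type I.** $X$ and $N$ have the same distribution, in any dimension.
- **Type II.** $X$ and $N$ are scalar and Gaussian.
- **Type III.** $X$ and $N$ are scalar, with
$$p(x)\propto e^{-\lambda x-\alpha_+e^{x}-\alpha_-e^{-x}},\qquad q(n)\propto e^{-\lambda n-\beta_+e^{n}-\beta_-e^{-n}}.$$
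Here $\lambda\in\mathbb R$ is common to both, and $\alpha_\pm,\beta_\pm\ge0$ are such that both functions are integrable.
- **Type IV.** For $\sigma,\tau>0$ with $\sigma\ne\tau$, and a nonzero map $Q:\mathbb R^m\to\mathbb R^{m'}$ whose components are quadratic forms,
$$X=\big(\sigma Z,\ Q(Z)+\tau Z'\big),\qquad N=\big(\tau\tilde Z,\ Q(\tilde Z)+\sigma\tilde Z'\big).$$
Here $Z,\tilde Z\in\mathbb R^m$ and $Z',\tilde Z'\in\mathbb R^{m'}$ are independent standard Gaussian vectors.

The main result is that this list is complete.

**Theorem 2.** *An admissible pair on $\mathbb R^K$ is symmetric if and only if it is equivalent to a product of pairs of types I–IV.*

**Corollary 1.** *Let $(X,N)$ be admissible, with $E\|X\|<\infty$, and assume (1). Then $f_0$ is KL-robust if and only if $(X,N)$ is equivalent to a product of pairs of types I–III.*

The symmetry of types I and II is classical. That of type III is the invariance found in [5], written in logarithmic coordinates, and related scalar families occur in [9]. To the best of the author's knowledge, type IV and the completeness of the list are new.

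## III. Proof of the Main Result

### A. Proof of Theorem 1

Assume statement 1. The reflection $(x,y)\mapsto(2f_0(y)-x,y)$ preserves $P_0$, and hence every divergence ball. Let $\bar P$ be the image of $P$ under this reflection, and let $g=f-f_0$. Since $\psi$ is even and convex,
$$\tfrac12(E_P+E_{\bar P})[\psi(X-f(Y))]=\tfrac12E_P\big[\psi(R-g(Y))+\psi(R+g(Y))\big]\ge E_P[\psi(R)]. \tag{2}$$
Taking suprema gives statement 2, which includes KL-robustness.

For the converses, fix a unit vector $\theta$ and a bounded real function $g$, and write $R_\theta=\theta\cdot R$.

Assume statement 2 and take the KL ball with $\varepsilon=0$. For a smooth Lipschitz cost function $\psi$ on $\mathbb R$, optimality of $f_0$ gives $E_{P_0}[\psi'(R_\theta)g(Y)]=0$. Every odd, smooth, compactly supported function is a difference of two such $\psi'$. Hence $R_\theta$ is conditionally symmetric.

Now assume KL-robustness and (1). It is claimed that
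$$E_{P_0}\big[R_\theta e^{\gamma R_\theta^2}g(Y)\big]=0,\qquad 0<\gamma<\delta. \tag{3}$$
If $R_\theta^2$ is constant, this follows from $E_{P_0}[R|Y]=0$. Otherwise, let $dP_\gamma\propto e^{\gamma R_\theta^2}dP_0$ and $\varepsilon=D_{\rm KL}(P_\gamma\|P_0)>0$. The Donsker–Varadhan inequality [11],
$$E_P[h]\le D_{\rm KL}(P\|P_0)+\log E_{P_0}[e^h], \tag{4}$$
yields
$$\sup_{P\in\mathcal P_\varepsilon(P_0)}E_P\big[(R_\theta-sg(Y))^2\big]\le J(s):=\frac1\gamma\Big(\varepsilon+\log E_{P_0}\big[e^{\gamma(R_\theta-sg(Y))^2}\big]\Big).$$
At $s=0$, equality is attained by $P_\gamma$. The minimax property therefore implies $J(s)\ge J(0)$ for all $s$, and $J'(0)=0$ is (3).

By uniqueness of Laplace transforms, (3) gives $E_{P_0}[R_\theta\phi(R_\theta^2)g(Y)]=0$ for all bounded measurable $\phi$. Again, $R_\theta$ is conditionally symmetric.

In both cases, letting $\theta$ range over a countable dense set shows that the conditional characteristic function of $R$ is almost surely real. This is statement 1. ∎

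### B. Proof of Sufficiency in Theorem 2

Symmetry is invariant under equivalence, and a product is symmetric if and only if all of its factors are. Type I is symmetric about $c(y)=y/2$ by exchangeability, and type II has Gaussian posteriors.

For type III, up to terms that do not depend on $x$,
$$a(x)+b(y-x)=(\alpha_++\beta_-e^{-y})e^x+(\alpha_-+\beta_+e^{y})e^{-x}.$$
Both coefficients are positive. For instance, $\alpha_+=\beta_-=0$ would require $\lambda>0$ for $p$ and $\lambda<0$ for $q$. The posterior is thus symmetric about
$$c(y)=\frac12\log\frac{\alpha_-+\beta_+e^{y}}{\alpha_++\beta_-e^{-y}}. \tag{5}$$

For type IV, let $\rho^2=\sigma^2+\tau^2$ and
$$S=\frac{\sigma Z+\tau\tilde Z}\rho,\quad D=\frac{\tau Z-\sigma\tilde Z}\rho,\quad S'=\frac{\tau Z'+\sigma\tilde Z'}\rho,\quad D'=\frac{\sigma Z'-\tau\tilde Z'}\rho .$$
These are independent standard Gaussian vectors, and $Q(Z)+Q(\tilde Z)=Q(S)+Q(D)$. With $Q(\cdot,\cdot)$ denoting the symmetric bilinear map of $Q$, substitution gives
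$$Y=\big(\rho S,\ Q(S)+Q(D)+\rho S'\big),\qquad X-c(Y)=\frac{\sigma\tau}\rho\Big(D,\ D'+\frac2\rho Q(S,D)\Big), \tag{6}$$
where
$$c(y_1,y_2)=\Big(\frac{\sigma^2}{\rho^2}y_1,\ \frac{\tau^2}{\rho^2}y_2+\frac{\sigma^2-\tau^2}{\rho^4}Q(y_1)\Big). \tag{7}$$
Changing the sign of $(D,D')$ preserves the distribution, fixes $Y$, and reverses $X-c(Y)$. ∎

### C. Three Lemmas on Symmetric Pairs

From here on, $(X,N)$ is admissible and symmetric. The idea is to differentiate the symmetry with respect to $y$, which shows that $a$ and $b$ nearly split along the eigenspaces of the Jacobian of $c$.

All derivatives of $a$ and $b$ are taken in the sense of distributions. Two standard facts are used without comment. First, if the mixed second derivatives of a locally integrable function with respect to a direct sum vanish, then it is a sum of locally integrable functions of the components. Second, an integrable function is integrable on almost every line of a given direction.

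**Lemma 1.** *There is a smooth map $c:\mathbb R^K\to\mathbb R^K$ such that, for every $y$, the function*
$$W(t):=a(c(y)+t)+b(y-c(y)-t)$$
*is even and $e^{-W/2}$ is integrable. The Jacobian $L=c'(y)$ is diagonalizable over $\mathbb R$.*

*Proof.* Let $r_y(x)=\sqrt{p(x)q(y-x)}$. Since $\sqrt p,\sqrt q\in L^2$, the map $y\mapsto r_y$ is continuous into $L^1\setminus\{0\}$. For almost every $y$, the function $r_y$ is symmetric.

Suppose that symmetric probability densities converge in $L^1$. Their centers stay bounded, because a ball of mass greater than $1/2$ must meet its reflection. Every limit point of the centers is a center of the limit, and a probability density has at most one center. Hence $r_y$ is symmetric for every $y$, and its center $c(y)$ is continuous.

For an even test function $\chi$, the smooth map
$$F_\chi(x,y)=\nabla(a*\chi)(x)-\nabla(b*\chi)(y-x)$$
vanishes at $x=c(y)$ for all $y$. Fix $y$. The derivative of $F_\chi$ in $x$ at $c(y)$ is $\Gamma_\chi=\nabla^2(W*\chi)(0)$, and these matrices form a linear space.

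Suppose that none of them is positive definite. By separation, there is a nonzero positive semidefinite $M$ with $\operatorname{tr}(M\Gamma_\chi)=0$ for all even $\chi$. The even distribution $\operatorname{tr}(M\nabla^2W)$ then vanishes. Take $\chi$ to be a probability density. In suitable coordinates, the restriction of $W*\chi$ to the range of $M$ is harmonic. It also tends to $+\infty$ at infinity, since by Jensen's inequality
$$e^{-(W*\chi)/2}\le e^{-W/2}*\chi\to0 .$$
This contradicts the minimum principle.

So some $\Gamma_\chi$ is positive definite. By the implicit function theorem and the continuity of $c$, the map $c$ is smooth near $y$, and
$$L=\Gamma_\chi^{-1}\,\nabla^2(b*\chi)(y-c(y)).$$
A product of a positive definite and a symmetric matrix is diagonalizable over $\mathbb R$. ∎

Write $u=c(y)$ and $n=y-c(y)$. That $W$ is even means that $a(u+\cdot)$ and $b(n+\cdot)$ have the same odd part $O$. With $A$ and $B$ denoting their even parts,
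$$a(u+t)=A(t)+O(t),\qquad b(n+t)=B(t)+O(t),\qquad W=A+B. \tag{8}$$
By the Cauchy–Schwarz inequality, $e^{-A}$ and $e^{-B}$ are integrable.

As distributions in $t$, all these functions depend smoothly on $y$. Derivatives in the direction $\xi$ are written $\partial_\xi$ when taken in $t$, and $d_\xi$ when taken in $y$. Let $\ell_j$ be the distinct eigenvalues of $L$, with eigenspaces $E_j$ and eigenprojections $\Pi_j$. Put $t_j=\Pi_jt$ and $\omega(\xi,\eta)=d_\xi d_\eta c(y)$.

**Lemma 2.** *At every $y$, it holds that $0<\ell_j<1$ and, up to additive constants,*
$$W=\sum_jW_j(t_j),\qquad A=\sum_j(1-\ell_j)W_j(t_j),\qquad B=\sum_j\ell_jW_j(t_j). \tag{9}$$
*Moreover, for $\xi\in E_i$ and $\eta\in E_j$,*
$$d_\xi W=\partial_\xi O,\qquad d_\xi O=\ell_i(1-\ell_i)\,\partial_\xi W, \tag{10}$$
$$(1-\ell_i-\ell_j)\,\partial_\xi\partial_\eta O=\partial_{\omega(\xi,\eta)}W. \tag{11}$$

*Proof.* Differentiate (8) in $y$ and separate even and odd parts. For every $\xi$, this gives
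$$d_\xi A=\partial_{L\xi}O,\qquad d_\xi B=\partial_{(I-L)\xi}O,\qquad d_\xi O=\partial_{L\xi}A=\partial_{(I-L)\xi}B .$$
The last equality can be written as
$$\partial_\xi B=\partial_{L\xi}W. \tag{12}$$
For $\xi\in E_i$ and $\eta\in E_j$, it follows that $\ell_i\partial_\xi\partial_\eta W=\partial_\xi\partial_\eta B=\ell_j\partial_\xi\partial_\eta W$. This yields (9), and then (10). Applying $d_\eta$ to (12), with $\xi$ held fixed, gives
$$\partial_\xi\partial_{(I-L)\eta}O=\partial_{\omega(\xi,\eta)}W+\partial_{L\xi}\partial_\eta O,$$
which is (11).

Finally, on almost every line with a given direction in $E_j$, the functions $e^{-W/2}$, $e^{-(1-\ell_j)W}$ and $e^{-\ell_jW}$ are all integrable. The first shows that $W>0$ outside a set of finite measure. The other two then force $0<\ell_j<1$. ∎

Call the indices $i,j$ *resonant* if $\ell_i+\ell_j=1$. The case $i=j$, that is $\ell_i=1/2$, is included. Call $y$ *regular* if, in a neighborhood of $y$, the number of distinct eigenvalues is constant and each function $\ell_i+\ell_j-1$ vanishes either identically or nowhere.

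Regular points form a dense open set. Indeed, the number of distinct eigenvalues is bounded and lower semicontinuous, and the boundary of a closed set is nowhere dense.

Near a regular point, $\ell_j$ and $\Pi_j$ are smooth. Extend $\xi\in E_i$ to a smooth field of eigenvectors and differentiate $L\xi=\ell_i\xi$ in any direction $\eta$. Projecting the result gives
$$\Pi_i\,\omega(\xi,\eta)=(d_\eta\ell_i)\,\xi,\qquad \Pi_j\,\omega(\xi,\eta)=(\ell_i-\ell_j)\,\Pi_jd_\eta\xi\quad(j\ne i). \tag{13}$$

The directions in which $W$ is quadratic play a special role. Let
$$G_j=\{g\in E_j:\ \partial_g\nabla W\text{ is constant}\},\qquad \langle g,\zeta\rangle=\partial_g\partial_\zeta W\quad(g\in G_j,\ \zeta\in E_j).$$
Integrability of $e^{-W/2}$ makes $\langle\cdot,\cdot\rangle$ an inner product on $G_j$, whose norm is written $|\cdot|$. Hence $E_j=G_j\oplus V_j$, where $V_j=\{v\in E_j:\langle g,v\rangle=0\text{ for all }g\in G_j\}$. Write $T(\xi,\eta,\zeta)=\partial_\xi\partial_\eta\partial_\zeta O$.

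**Lemma 3.** *Let $y$ be regular, and let $\xi\in E_i$, $\eta\in E_j$, $\zeta\in E_k$, where $i,j,k$ are not all equal. Then $T(\xi,\eta,\zeta)$ is constant. It is zero unless exactly two distinct indices occur and these two are resonant.*

*Proof.* If $i,j$ are not resonant, then (9) and (11) give, for any $k$,
$$T(\xi,\eta,\zeta)=\partial_\zeta\partial_wW_k,\qquad w=\frac{\Pi_k\,\omega(\xi,\eta)}{1-\ell_i-\ell_j}. \tag{14}$$
This depends on $t_k$ only.

*Step 1: the mixed components are constant.* There are four cases.

- The three indices are distinct. At most one of the three pairs is resonant. By (14), applied to the other two pairs, $T$ depends only on one component of $t$ and also only on another. So it is constant.
- The indices are $(i,i,j)$, with $\ell_i\neq1/2$ and $i,j$ not resonant. The same argument applies to the pairs $(i,i)$ and $(i,j)$.
- The indices are $(i,i,j)$, with $\ell_i=1/2$. Then $\ell_i$ is locally constant and $i,j$ are not resonant. By (13), $w=0$ in (14) with $k=i$, so $T=0$.
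- The indices are $(i,i,j)$, with $i,j$ resonant. Then $\ell_i,\ell_j\ne1/2$. Let $\xi,\xi'\in E_i$ and $\eta,\eta'\in E_j$. By (14), $T(\xi,\xi',\eta)$ depends only on $t_j$, and $T(\eta,\eta',\xi)$ only on $t_i$. Thus $\partial_\xi\partial_{\xi'}\partial_\eta\partial_{\eta'}O$ is constant. Being odd, it vanishes, so $T(\xi,\xi',\eta)$ is constant.

*Step 2: $T(g,g',\cdot)=0$ for $g,g'$ in $G:=\bigoplus_{\ell_j\ne1/2}G_j$.* For $g\in G$ and any $\zeta$, the distribution $T(g,g,\zeta)$ is constant. For its mixed components this is Step 1. For a component within one $E_j$, it follows from (14) with $\Pi_jg$ as the third argument.

By (9), $\partial_g^2A$ is constant too, so $\partial_g^2a$ is an affine function. Let $g\neq 0$. On almost every line with direction $g$, the function $a$ is a polynomial of degree at most three. Integrability of $e^{-a}$ forces degree two and a positive leading coefficient. An affine function that is positive almost everywhere is constant. Hence $T(g,g,\cdot)=0$, and polarization gives the claim.

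*Step 3: the components in the first two cases vanish.* Whenever (14) is constant for all $\zeta\in E_k$, the vector $w$ lies in $G_k$, and (14) vanishes for $\zeta\in V_k$. So, in a mixed component, an argument from $E_k$ may be replaced by its $G_k$-component if the indices of the other two arguments are not resonant.

In each of the first two cases, this applies to two arguments whose eigenvalues differ from $1/2$:

- For three distinct indices with a resonant pair, take the two arguments of that pair.
- For three distinct indices without one, all arguments qualify, and at most one eigenvalue equals $1/2$.
- For $(i,i,j)$, take the two arguments from $E_i$.

Step 2 now gives $T=0$. ∎

### D. Proof of Necessity in Theorem 2

Factors of an admissible symmetric pair are admissible and symmetric. By induction on $K$, it may therefore be assumed that $(X,N)$ is not equivalent to a nontrivial product.

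Let $y$ be regular. If $i\ne j$ are not resonant, Lemma 3 shows that $\partial_\xi\partial_\eta O$ is constant for $\xi\in E_i$ and $\eta\in E_j$. Being odd, it is zero. Group each index with its resonant partner, if it has one. By (8) and (9), both $a$ and $b$ split as sums over these groups, so there can be only one group.

Hence either some regular point has exactly two eigenvalues, which are resonant, or $L$ is a multiple of the identity at all regular points, and thus everywhere.

**Case 1: $L=\ell(y)I$ everywhere.**

Suppose first that $\ell$ is constant. This is automatic for $K\ge2$, since then the $k$th coordinate of $c$, and hence $\ell$, depends only on the $k$th coordinate of $y$, for every $k$.

If $\ell=1/2$, then $A-B$ is constant by (9). So $X-u$ and $N-n$ have the same distribution, which is type I.

If $\ell\ne1/2$, then (11) gives $\nabla^2O=0$ for all $y$. Differentiating in $y$ and using (10) gives $\nabla^3W=0$. By (8) and (9), $X$ and $N$ are Gaussian with proportional covariance matrices. Since the pair is not a product, $K=1$, which is type II.

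Now let $K=1$ and $\ell$ be nonconstant. On some interval, $\ell\ne1/2$ and $d\ell/dy\ne0$. There, with primes denoting derivatives in $t$, (11) reads
$$O''=\kappa W',\qquad \kappa=\frac{d\ell/dy}{1-2\ell}\ne0 .$$
Differentiating in $y$ and using (10) yields
$$\ell(1-\ell)\,W'''=\Big(\frac{d\kappa}{dy}+\kappa^2\Big)W'.$$
Thus the odd function $W'$ is a nonzero multiple of $\sin kt$, $t$ or $\sinh kt$, with $k>0$. The first makes $W$ bounded and the second makes $a$ a polynomial of degree three. Both contradict integrability.

In the remaining case, $A$ and $B$ are multiples of $\cosh kt$ up to constants, and $O$ is a linear combination of $\sinh kt$ and $t$. So $a$ and $b$ are linear combinations of $e^{\pm kx}$, $x$ and $1$, with the same coefficient of $x$. Integrability makes the coefficients of the exponentials nonnegative. After scaling by $k$, this is type III.

**Case 2: $\mathbb R^K=E_1\oplus E_2$ and $\ell_1+\ell_2=1$ near a regular point.**

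Since $e^{-W/2}$ is integrable, $\partial_wW=0$ only for $w=0$. So (11) gives $\omega(\xi,\eta)=0$ for $\xi\in E_1$ and $\eta\in E_2$. By (13), $d_\eta\ell_1=0=d_\xi\ell_2$. As $\ell_1+\ell_2=1$, both eigenvalues are locally constant.

By (13) again, $\Pi_i\,\omega(\xi,\xi)=0$ for $\xi\in E_i$. Hence (14) gives
$$\partial_\xi^3O=0\qquad\text{for }\xi\in E_1\cup E_2,\text{ at all nearby }y. \tag{15}$$
Define $Q_i(\xi)=-\omega(\xi,\xi)/(2(1-2\ell_i))$ for $\xi\in E_i$. By (14) and Lemma 3, $Q_1$ takes values in $G_2$, and
$$T(\xi,\xi,\eta)=-2\langle Q_1(\xi),\eta\rangle,\qquad \xi\in E_1,\ \eta\in E_2 .$$
The same holds with the indices exchanged. Together with (15), this determines $O$ up to a linear form $\lambda$:
$$O(t)=\lambda(t)-\langle Q_1(t_1),t_2\rangle-\langle Q_2(t_2),t_1\rangle. \tag{16}$$

Next, let $\xi$ be a smooth field of eigenvectors in $E_1$ and apply $d_\xi$ to (15). By (10),
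$$\ell_1\ell_2\,\partial_\xi^4W+3\,T(\xi,\xi,d_\xi\xi)=0.$$
By (13), $\Pi_2d_\xi\xi=2Q_1(\xi)$, so that $\ell_1\ell_2\,\partial_\xi^4W=12|Q_1(\xi)|^2$. The same argument applies to $E_2$. Since $W$ is even, there are quadratic forms $h_i$ such that, up to constants,
$$W_i(t_i)=h_i(t_i)+\frac{|Q_i(t_i)|^2}{2\ell_1\ell_2}. \tag{17}$$

For $g\in G_i$, the function $\partial_gW_i$ is affine, so the cubic form $\partial_g|Q_i|^2$ vanishes. The polynomial $s\mapsto Q_i(t_i+sg)$ then has constant norm and is therefore constant. Thus $Q_i$ depends only on the $V_i$-component of its argument. Also, $W_i$ splits along $G_i\oplus V_i$ by the definition of $V_i$.

It follows from (8), (9) and (16) that $a$ and $b$ split along
$$(V_1\oplus G_2)\oplus(V_2\oplus G_1).$$
One of these two summands must be zero. After relabeling, $E_1=V_1$ and $E_2=G_2$. Moreover $Q_1\ne0$, since otherwise $G_1=E_1$.

Write $t=(v,g)$ and $\lambda(t)=\lambda_1(v)+\lambda_2(g)$, and put $h=h_1+\lambda_2\circ Q_1/(\ell_1\ell_2)$. Combining (8), (9), (16) and (17) with $W_2=|g|^2/2$ gives, up to constants,
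$$a(u+t)=\lambda_1(v)+\ell_2h(v)+\lambda_2\Big(g-\frac{Q_1(v)}{\ell_1}\Big)+\frac{\ell_1}2\Big|g-\frac{Q_1(v)}{\ell_1}\Big|^2 .$$
The function $b(n+t)$ is the same expression with $\ell_1$ and $\ell_2$ exchanged.

By integrability, $h$ is positive definite. Choose orthonormal coordinates on $G_2$, and coordinates on $E_1$ in which $h(v)=\|v\|^2/2$. Write $\lambda_1(v)=-\mu\cdot v$ and $Q=Q_1/(\ell_1\ell_2)$. The components of $X-u$ are then distributed as
$$v=\frac\mu{\ell_2}+\frac Z{\sqrt{\ell_2}},\qquad g=\text{const}+2Q(\mu,v)+Q(Z)+\frac{Z'}{\sqrt{\ell_1}} .$$
Those of $N-n$ have the same form with $\ell_1$ and $\ell_2$ exchanged. The linear map $(v,g)\mapsto(v,\,g-2Q(\mu,v))$ removes the cross term from both. After a shift, this is type IV with $\sigma=\ell_2^{-1/2}$ and $\tau=\ell_1^{-1/2}$. Theorem 2 is proved. ∎

*Proof of Corollary 1.* By Theorems 1 and 2, it suffices to exclude type IV. Given $S$, the error in (6) is Gaussian with a covariance matrix that is unbounded in $S$. Hence (1) fails for every $\delta>0$. ∎

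## IV. Discussion

### A. Tight MMSE Bounds Around Non-Gaussian Distributions

Symmetry of the posterior is enough to carry over the upper bound of [1]. Log-concavity gives the lower bound as well. Let $\Lambda(\gamma)=\log E_{P_0}[e^{\gamma\|R\|^2}]$ and $\operatorname{mmse}_{X|Y}(P)=\inf_fE_P\|X-f(Y)\|^2$.

**Corollary 2.** *Let $P_0$ satisfy (1) and statement 1 of Theorem 1. For $\varepsilon>0$,*
$$\sup_{P\in\mathcal P_\varepsilon(P_0)}\operatorname{mmse}_{X|Y}(P)=\inf_{\gamma>0}\frac{\Lambda(\gamma)+\varepsilon}\gamma .$$
*If the posteriors also have log-concave densities, then*
$$\inf_{P\in\mathcal P_\varepsilon(P_0)}\operatorname{mmse}_{X|Y}(P)=\sup_{\gamma>0}\frac{-\Lambda(-\gamma)-\varepsilon}\gamma .$$

*Proof.* By Lagrange duality and the equality case of (4), the right-hand sides are the supremum and the infimum of $E_P\|R\|^2$ over the ball.

The distribution $(P+\bar P)/2$ lies in the ball whenever $P$ does, and by (2) its MMSE is $E_P\|R\|^2$. This proves the first identity.

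Anderson's inequality [12] states that the mass which a symmetric unimodal density gives to a symmetric convex set cannot increase when the set is shifted. Applied given $Y$, it yields $E_{P_0}[e^{-\gamma\|X-f(Y)\|^2}]\le e^{\Lambda(-\gamma)}$ for every $f$. The second identity now follows from (4). ∎

For Gaussian $P_0$, with error covariance matrix $\Xi_0$, one has $\Lambda(\gamma)=-\frac12\log\det(I-2\gamma\Xi_0)$, and the bounds of [1] are recovered.

### B. Linear Estimators and Gaussian Noise

The classification provides converses to the robustness of linear estimators discussed in [1].

**Corollary 3.** *An admissible symmetric pair has an affine center $c$ if and only if it is equivalent to a product of pairs of types I and II.*

Indeed, the center (7) is not affine, and in Case 1 of the proof a constant $\ell$ leads only to types I and II.

For Gaussian noise, a converse holds for arbitrary inputs, including discrete ones, and only the total MSE is needed.

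**Proposition 1.** *Let $N\sim\mathcal N(0,\Sigma_N)$ with $\Sigma_N$ positive definite, and let $X$ be integrable. Then $f_0$ is minimax for $\psi(r)=\|r\|^2$ on all KL balls if and only if $X$ is Gaussian, possibly degenerate.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, note that (1) holds because $R=E[N|Y]-N$. The argument for (3), with vector-valued $g$, gives $E[R\cdot g(Y)\,e^{\gamma\|R\|^2}]=0$. Differentiating at $\gamma=0$ gives $E[R\|R\|^2\,|\,Y]=0$.

The posteriors form an exponential family with natural parameter $\Sigma_N^{-1}y$ and a smooth convex log-partition function $\Phi$. The last identity says that $\nabla\Delta\Phi=0$. So $\nabla^2\Phi$ is positive semidefinite with constant trace, and its entries are bounded harmonic functions. By Liouville's theorem, $\Phi$ is quadratic. Hence the posteriors are Gaussian, and so is $X$. ∎

### C. Scalar Channels with Restricted Supports

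Positivity cannot be dropped from Theorem 2. For scalar densities on intervals, exactly one more family appears.

**Proposition 2.** *Let $p=e^{-a}$ on an open interval $I$ and $q=e^{-b}$ on an open interval $J$, both being zero elsewhere. Assume that $a$ and $b$ are locally integrable on these intervals, and that $I$ and $J$ are not both $\mathbb R$. The pair is symmetric if and only if $N$ is distributed as a shift of $X$, or both densities are proportional to $e^{-\lambda x}$ on their intervals, with the same $\lambda$.*

*Proof.* In the second family, the posterior is uniform on a bounded interval. This gives sufficiency.

Conversely, as in Lemma 1, symmetry holds for every $y\in I+J$. The interval $I\cap(y-J)$ must then be bounded, with midpoint $c(y)$.

If $J$ is a shift of $I$, assume $J=I$. Then $c(y)=y/2$, so $(a-b)(x)=(a-b)(y-x)$ for almost all $x,y-x\in I$. Hence $a-b$ is constant.

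Otherwise, one interval is bounded and shorter than the other. Exchanging $X$ and $N$ and shifting if necessary, let it be $I=(-r,r)$. Whenever $n+I\subset J$, the odd part of $b(n+\cdot)$ on $I$ equals that of $a$, so it does not depend on $n$. Differentiating once and twice in $n$ shows that the even part is constant and the odd part is linear. Thus $b$ is affine on $J$, with some slope $\lambda$.

By integrability, $J$ has a finite endpoint. After a reflection and a shift, it is the left endpoint and equals zero. Then $a(x)-\lambda x$ is symmetric on $(-r,y)$ for every $y\in I$. It therefore takes equal values at almost all pairs $x,x'\in I$ with $x+x'<0$, and so it is constant. ∎

## V. Examples

### A. Generalized Gaussian Signal and Noise

As in [1], let $p(x)\propto e^{-|x/s_1|^{\nu_1}}$ and $q(n)\propto e^{-|n/s_2|^{\nu_2}}$. These densities are not of type III. By Theorem 2, the pair is symmetric if and only if $\nu_1=\nu_2=2$ or $(s_1,\nu_1)=(s_2,\nu_2)$.

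Condition (1) holds if $\max(\nu_1,\nu_2)\ge2$. For all other parameters in this range, there is hence a KL ball on which the nominal MMSE estimator is not minimax.

### B. A Multiplicative Channel

For type III, $e^X$ and $e^N$ are GIG variables with the same index, and gamma and inverse gamma variables are boundary cases. The channel $e^Y=e^Xe^N$ is multiplicative. In these variables, the reflection about (5) is the discrete KdV map of [5], up to scaling.

For instance, let $p(x)\propto e^{-\alpha\cosh x}$ and $q(n)\propto e^{-\beta\cosh n}$, with $\alpha,\beta>0$. Then
$$f_0(y)=\frac12\log\frac{\alpha+\beta e^{y}}{\alpha+\beta e^{-y}} .$$
Its slope is $\beta/(\alpha+\beta)$ at the origin and tends to $1/2$ for large $|y|$. For $\alpha\ne\beta$, this is a nonlinear estimator that is minimax for all cost functions and all divergence balls at once.

The joint density of $(R,Y)$ is proportional to
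$$\exp\Big(-\sqrt{\alpha^2+\beta^2+2\alpha\beta\cosh y}\ \cosh r\Big).$$
The posteriors are log-concave and (1) holds, so both identities of Corollary 2 apply.

### C. Quadratically Transformed Gaussian Vectors

For type IV, the worst case MSE on a KL ball of positive radius is infinite. On a $\chi^2$ ball of radius $\varepsilon$, the Cauchy–Schwarz inequality bounds it by
$$E_{P_0}\|R\|^2+\sqrt{\varepsilon\operatorname{Var}_{P_0}\|R\|^2}<\infty .$$
By Theorem 1, the quadratic estimator (7) is minimax on every such ball. This family has no scalar counterpart.

### D. Robustness of the Total MSE Only

For $K\ge2$, it matters that KL-robustness refers to all linear functionals. Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero and, up to constants, let
$$a(x)=\sum_ie^{e_i\cdot x},\qquad b(n)=\sum_ie^{-e_i\cdot n}.$$
The negative log-posterior is $\sum_i(1+e^{-e_i\cdot y})e^{e_i\cdot x}$, and a shift of $x$ makes the three coefficients equal.

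The posterior is therefore invariant under rotation by $120^\circ$ about its mean, but it is not centrally symmetric. Averaging over the three rotations, as in (2), shows that $f_0$ is minimax for $\|r\|^2$ on every divergence ball. Since (1) holds, Theorem 1 shows that it is not KL-robust.

## VI. Conclusions and Outlook

When the worst case MSE is finite, the nominal MMSE estimator is KL-robust exactly if the posterior is symmetric. For additive noise channels whose densities have locally integrable logarithms on $\mathbb R^K$, all models with symmetric posteriors have been determined. Apart from identically distributed and Gaussian pairs, there are only two kinds of building blocks, and both come with explicit estimators.

The following questions are not settled here.

- Theorem 2 does not cover restricted supports in dimension $K\ge2$, or discrete distributions. A classification for convex supports would have to contain both Theorem 2 and the result of [8].
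- If only the total MSE is required to be robust, Section V-D shows that further models exist for $K\ge2$. Proposition 1 determines them only for Gaussian noise.
- It would be useful to know how much the nominal estimator loses against the minimax estimator when a model is close to one of types I–III.
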